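\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bh}{\bm{h}}
\newcommand{\be}{\bm{e}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\conv}{conv}
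\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\SL}{SL}

\title{Rank and undecidability in\\ mixed-integer convex representability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MICP rank of a set is the least number of integer variables in a mixed-integer convex programming (MICP) formulation of it. Building on a construction of Zadik, Lubin and Vielma (2024), we prove two impossibility results about this number. First, it is not computable. For each fixed $d\ge 8$, no algorithm decides whether an explicitly listed finite set of natural numbers has a formulation with $d$ integer variables, even if a linear formulation with $d+1$ integer variables is supplied. The same holds for mixed-integer linear formulations. Hence no effective lower-bound method, such as the midpoint lemma, can be complete, and saving one integer variable can enlarge the ranges of the others beyond every computable bound. Second, the subsets of $\Z^5$ of rank at most eight form a complete analytic family. This family is therefore not Borel, which excludes every characterization built from countably many membership tests. We also give a set of rank nine whose bounded truncations all have rank at most eight. The hard sets in both results have rational formulations.
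\end{abstract}

\noindent\textbf{Keywords} Mixed-integer convex optimization, Integer programming formulations, Undecidability

\noindent\textbf{Mathematics Subject Classification} 90C11, 90C25, 03D35, 03E15

\section{Introduction}

Our object of study is the following notion of formulation, due to Lubin, Zadik and Vielma \cite{LZV17,LVZ22}.

\begin{definition}\label{def:micp}
A closed convex set $M\subseteq\R^{n+p+d}$ induces an \textbf{MICP formulation} of $S\subseteq\R^n$ \textbf{with $d$ integer variables} if
\[
S=\set{\bx\in\R^n \,:\, (\bx,\bm y,\bz)\in M \text{ for some } \bm y\in\R^p,\ \bz\in\Z^d}.
\]
We speak of an \textbf{MILP formulation} when $M$ is a rational polyhedron. A set with an MICP formulation is \textbf{MICP representable} (MICP-R), and its \textbf{MICP rank} $\rk(S)$ is the least $d$ for which it has one. No restriction is placed on $p$ or on the description of $M$.
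\end{definition}

Several classes of representable sets are understood. Jeroslow and Lowe \cite{JL84} described the sets with MILP formulations. The sets that need only binary variables are the finite unions of projections of closed convex sets \cite{LZV17,LVZ22}, and Xu, Wei and Yu \cite{XWY26} recently showed that all compact MICP-R sets are of this kind. In the other direction, Zadik, Lubin and Vielma \cite{ZLV24} showed that the convex pieces of an MICP-R set can have infinitely many shapes and recession cones. Their examples exclude the most direct analogues of the Jeroslow--Lowe theorem, but not descriptions of a more elaborate form.

Less is known about the rank. The basic tool is the midpoint lemma: if $S$ has $w$ points, no two of which have their midpoint in $S$, then $\rk(S)\ge\log_2 w$ (see \cite{LVZ22} and \cite[Lemma 2]{LZV17b}, where the rank is called the MICP dimension). Further lower bounds on the number of integer variables are known for formulations of restricted size \cite{CWZ18,HWZ17}. A finite nonempty set $S$ needs exactly $\lceil\log_2|S|\rceil$ binary variables, but general integer variables can do much better. For example, $\set{0,1,\dots,N}$ has rank one for all $N\ge1$.

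This leads to our first question: \textit{can the least number of integer variables needed to model a finite set be computed?} We show that it cannot. For every fixed $d\ge8$, deciding whether a finite set of natural numbers has rank at most $d$ is as hard as the halting problem (Theorem~\ref{thm:finite}). This is so for linear as well as convex formulations, and even when the rank is known to be $d$ or $d+1$. We are not aware of any earlier hardness result for the rank. Unlike Jeroslow's theorem on quadratically constrained integer programs \cite{Jer73}, the result does not come from any difficulty in finding feasible points, since the input lists all of them.

Our second question concerns infinite sets: \textit{can the sets of rank at most $d$ be characterized by a condition on their points?} For subsets of $\Z^n$, any condition obtained from statements ``$\bx\in S$'' by negations and countable conjunctions and disjunctions, nested to any depth, defines a Borel subset of $\set{0,1}^{\Z^n}$. The midpoint condition, periodicity and the Jeroslow--Lowe description are all of this type. We show that for $d\ge 8$ and $n=d-3$ the family of sets of rank at most $d$ is complete analytic, so that no such condition describes it (Theorem~\ref{thm:borel}). In this sense, the quantifier over all convex sets $M$ in Definition~\ref{def:micp} cannot be eliminated. We leave open the cases of small $d$, and whether the family of all MICP-R subsets of $\Z^n$, with no bound on the rank, is Borel.

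Both answers come from one construction, which starts from \cite[Lemma 2.1]{ZLV24}. There, a monic quadratic polynomial with variable coefficients acts as a switch: when it vanishes at an integer $i$, it turns on a constraint that produces the $i$-th recession cone. We use quartics, which can turn on any two constraints together, and we replace the cones by large pieces of lattices. A formulation with no integer variable to spare must then fit all these lattices into one copy of $\Z^3$, and doing so amounts to solving a prescribed Diophantine system.

The other ingredients have the following origins. Slicing a formulation by the flatness theorem is used in \cite{CWZ18,XWY26}, and we rely on the version of that theorem in \cite{AHN23}. The pairwise adjacency of the constraints is the neighborliness of cyclic polytopes \cite{Zie95}. Encoding arithmetic in unitriangular matrices goes back to Mal'cev \cite{Mal60}; see also \cite{DLS15}. Shitov \cite{Shi16} used Hilbert's tenth problem in a similar spirit to show that tensor rank over $\Z$ is undecidable.

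We also need the following terminology from \cite{LVZ22,ZLV24}.

\begin{definition}
The \textbf{index set} of the formulation induced by $M$ is $I=\proj_{\bz}(M)$. Its \textbf{$\bz$-projected sets} are $A_{\bz}=\proj_{\bx}\big(M\cap(\R^{n+p}\times\set{\bz})\big)$ for $\bz\in I$. The formulation is \textbf{rational} if every unbounded image $I'$ of $I$ under a rational affine map has a nonzero integer recession direction, that is, an integer vector $\bm r\ne\bm0$ with $I'+\R_+\bm r\subseteq I'$.
\end{definition}

Since $M$ is convex, so are $I$ and the sets $A_{\bz}$, and
\begin{equation}\label{eq:family}
\lambda A_{\bz}+(1-\lambda)A_{\bz'}\subseteq A_{\lambda\bz+(1-\lambda)\bz'}\qquad\forall\,\bz,\bz'\in I,\ \lambda\in[0,1].
\end{equation}

\section{Wide index sets}

To bound the rank from below we have to control arbitrary formulations. In this section we show that a formulation of a discrete set is an affine parametrization wherever its index set contains a small lattice cube, and that boundedly many such regions cover any finite part of it.

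An \emph{affine lattice} in $\Z^d$ is a nonempty set $\Lambda=A\cap\Z^d$, where $A$ is a rational affine subspace. Its \emph{rank} is $k=\dim A$, and a \emph{basis} of $\Lambda$ is a basis $\bm b_1,\dots,\bm b_k$ of the group $\Lambda-\Lambda$. A \emph{cube of side $\ell$} in $\Lambda$ is a set $\set{\bm o+\sum_j t_j\bm b_j : t_j\in\set{0,\dots,\ell}}$ for some $\bm o\in\Lambda$ and some basis. For $k\ge1$, an affine subspace of dimension less than $k$ contains at most $(\ell+1)^{k-1}$ points of such a cube. Hence
\begin{equation}\label{eq:cube}
\text{a cube of side $\ell$ is not covered by $\ell$ affine subspaces of dimension less than $k$.}
\end{equation}

A convex set $Q\subseteq\R^d$ is \emph{wide along} $\Lambda$ if it contains $\bm o+\sum_j[-2,2]\,\bm b_j$ for some $\bm o\in\Lambda$ and some basis. For $k=0$ this means $\Lambda\subseteq Q$. Finally, a map $\psi$ between subsets of abelian groups is a \emph{Freiman homomorphism} \cite{TV06} if $\bz_1+\bz_2=\bz_3+\bz_4$ implies $\psi(\bz_1)+\psi(\bz_2)=\psi(\bz_3)+\psi(\bz_4)$. Affine maps have this property, and it is preserved by composition.

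\begin{lemma}\label{lem:affine}
If a convex set $Q$ is wide along $\Lambda$, then every Freiman homomorphism $\psi:Q\cap\Lambda\to\Z^l$ extends to an affine map $\Lambda\to\Z^l$.
\end{lemma}
\begin{proof}
We may assume that $\Lambda=\Z^k$ and $[-2,2]^k\subseteq Q\subseteq\R^k$. After subtracting an affine map, $\psi$ vanishes at $\bm0$ and at the unit vectors $\be_j$. Then $\psi(\bz+\be_j)=\psi(\bz)$ whenever both points lie in $Q\cap\Z^k$.

Fix $\bz\in Q\cap\Z^k$. For $t\in[0,1/2]$ the box $t\bz+[-1,1]^k$ lies in $t\bz+(1-t)[-2,2]^k\subseteq Q$. Its integer points are connected by unit steps, so $\psi$ is constant on them. Two such boxes share an integer point if their centers differ by at most $1$ in each coordinate. The constant is therefore $\bm0$ for every $t$. The box for $t=1/2$ contains $\lfloor\bz/2\rfloor$ and $\lceil\bz/2\rceil$, whose sum is $\bz+\bm0$. Hence $\psi(\bz)=\bm0$.
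\end{proof}

We use the flatness theorem in the following form \cite[Corollary 2.11]{AHN23}. For each $k\ge1$ there is an integer $w_k$ such that, if a nonempty polytope in $\R^k$ is not wide along $\Z^k$, then some nonzero integer linear functional varies by at most $w_k$ on it. We put $c(d)=\prod_{k=1}^d(w_k+1)$.

\begin{lemma}\label{lem:slice}
Let $Q\subseteq\R^d$ be a rational polytope and $\Lambda\subseteq\Z^d$ an affine lattice of rank $k$.
\begin{enumerate}[label=(\alph*)]
\item The set $Q\cap\Lambda$ is covered by at most $c(d)$ affine lattices $\Lambda_j\subseteq\Lambda$ along which $Q$ is wide. If $Q$ is not wide along $\Lambda$, they all have rank less than $k$.
\item The image of a Freiman homomorphism $Q\cap\Lambda\to\Z^l$ is covered by at most $c(d)$ affine subspaces of dimension at most $k$. If $Q$ is not wide along $\Lambda$, they can be taken of dimension less than $k$.
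\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) with the bound $c(k)\le c(d)$ by induction on $k$. There is nothing to do if $Q\cap\Lambda$ is empty or $Q$ is wide along $\Lambda$, and this includes the case $k=0$. Otherwise the flatness theorem, applied to $Q\cap\aff\Lambda$, covers $Q\cap\Lambda$ by at most $w_k+1$ affine lattices of rank $k-1$. We apply the induction hypothesis to each of them. Part (b) follows from (a) and Lemma~\ref{lem:affine}.
\end{proof}

When the ranks match exactly, a large image forces the map to be unimodular. This is how the number of integer variables will enter.

\begin{proposition}\label{prop:unimodular}
Let $Q\subseteq\R^d$ be convex and let $\Lambda\subseteq\Z^d$ be an affine lattice of rank $k\ge1$. Let $\psi:Q\cap\Lambda\to\Z^k$ be a Freiman homomorphism whose image contains a cube of side $c(d)$. Then $Q$ is wide along $\Lambda$, and $\psi$ extends to an affine bijection $\Lambda\to\Z^k$.
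\end{proposition}
\begin{proof}
Choose a preimage of each point of the cube and let $Q'\subseteq Q$ be the convex hull of these preimages. By Lemma~\ref{lem:slice}(b) and \eqref{eq:cube}, $Q'$ is wide along $\Lambda$, and hence so is $Q$. By Lemma~\ref{lem:affine}, $\psi$ extends to an affine map. The image of this map contains a cube, so it is onto $\Z^k$. A surjective homomorphism between free abelian groups of the same finite rank is bijective.
\end{proof}

The last lemma connects these facts to formulations. Like the volume argument in \cite[Section 3.2]{ZLV24}, it turns the inclusion \eqref{eq:family} into an equality.

\begin{lemma}\label{lem:points}
Let $M$ induce an MICP formulation of $S\subseteq\Z^n$ with index set $I\subseteq\R^d$. For each $\bz\in I\cap\Z^d$ the set $A_{\bz}$ is a single point $\bx(\bz)$. If $I$ is wide along $\Lambda$, then $\bz\mapsto\bx(\bz)$ is a Freiman homomorphism on $I\cap\Lambda$.
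\end{lemma}
\begin{proof}
For integer $\bz$, the set $A_{\bz}$ is a nonempty convex subset of $\Z^n$, and so it is a point. If $I$ is wide along $\Lambda$, then $Q=I\cap\aff\Lambda$ has an integer point $\bm o$ in its relative interior. For any real $\bz\in Q$ we can write $\bm o=\lambda\bz+(1-\lambda)\bz'$ with $\bz'\in Q$ and $0<\lambda<1$. Since $A_{\bm o}$ is a point, \eqref{eq:family} shows that $A_{\bz}$ is a point $\bx(\bz)$ as well. Now \eqref{eq:family} gives $\bx(\bz_1)+\bx(\bz_2)=2\,\bx\big((\bz_1+\bz_2)/2\big)$ for all $\bz_1,\bz_2\in Q$, which proves the claim.
\end{proof}

\section{Lattices on the boundary of the index set}\label{sec:gluing}

Proposition 2.1 and Lemma 2.1 of \cite{ZLV24} show that recession cones are uniform in the interior of an index set but can vary along its boundary. We now place different lattices along the boundary. The data will be the following.

\begin{definition}\label{def:frame}
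A \textbf{frame system} $\cL$ consists of a finite or countable direct sum $G=\bigoplus_k G_k$ of copies of $\Z^3$, and a family $(L_i)_{i\in J}$ of rank-three subgroups of $G$, where $J=\set{1,\dots,m}$ or $J=\set{1,2,\dots}$. We require that
\begin{enumerate}[label=(\roman*)]
\item every $G_k$ occurs among the $L_i$, and
\item for some integer $\kappa\ge 1$, every $L_i$ has a basis consisting of vectors $\bu\in\bigcup_kG_k$ with $\norm{\bu}_\infty\le\kappa$.
\end{enumerate}
A \textbf{$\rho$-realization} of $\cL$ is a homomorphism $\pi:G\to\Z^\rho$ that maps each $L_i$ isomorphically onto a direct summand of $\Z^\rho$. In particular, a $3$-realization maps each $L_i$ isomorphically onto $\Z^3$.
\end{definition}

Fix $d\ge8$ and a frame system $\cL$, and put
\[
c=c(d),\qquad \ell=c^2,\qquad N=3\ell\kappa .
\]
We assume $|J|>4c$, which can be arranged by repeating one of the $L_i$.

Let $\beps_1,\beps_2,\dots$ be the standard basis of $G$. Adjoin one more generator, and let $\hat G=\Z\beps_0\oplus G$ and $\hat L_i=\Z\beps_0\oplus L_i$. Define a homomorphism $\mu:\hat G\to\Z$ by $\mu(\beps_r)=(4N+1)^r$. By considering the first nonzero coordinate of $\bu$ we see that
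\begin{equation}\label{eq:digits}
\norm{\bu}_\infty\le4N \text{ and } \mu(\bu)=0\quad\Longrightarrow\quad\bu=\bm0 .
\end{equation}
Thus $\mu$ is injective on $\{\bu\in\hat G:\norm{\bu}_\infty\le N\}$, and the inverse $\nu$ of this restriction is a Freiman homomorphism. Let $B_i$ be the polytope of all $\bu$ in the real span of $\hat L_i$ with $\norm{\bu}_\infty\le N$, and let
\[
X_i=\mu(B_i\cap\hat L_i)\subseteq\Z .
\]
By the choice of $N$, the set $B_i\cap\hat L_i$ contains a cube of side $\ell$ in $\hat L_i\cong\Z^4$.

For $\bv\in\R^{d-4}$ let $q_{\bv}(\tau)=\tau^4+v_4\tau^3+v_3\tau^2+v_2\tau+v_1$. The remaining coordinates of $\bv$, present when $d>8$, serve only as padding. The set we associate with $\cL$ is
\begin{equation}\label{eq:S}
S(\cL)=\set{(\bv,\xi)\in\Z^{d-4}\times\Z\;:\;
\begin{aligned}
&q_{\bv}(i)\ge0 &&\text{for all } i\in J,\\
&\xi\in X_i &&\text{for all } i\in J\text{ with } q_{\bv}(i)=0
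\end{aligned}}.
\end{equation}

\subsection{Realizations yield formulations}

The next formulation uses the switching constraint of \cite[Lemma 2.1]{ZLV24}, with $q_{\bv}$ in place of a quadratic.

\begin{proposition}\label{prop:upper}
If $\cL$ has a $\rho$-realization, then $S(\cL)$ has a rational MICP formulation with $d-3+\rho$ integer variables.
\end{proposition}
\begin{proof}
Extend the realization $\pi$ to $\hat G$ by $\pi(\beps_0)=\bm0$ and let $\Pi=(\mu,\pi):\hat G\to\Z\times\Z^\rho$. Since $\mu(\beps_0)=1$, the map $\Pi$ sends $\hat L_i$ isomorphically onto $\Z\times\pi(L_i)$, which is a direct summand of $\Z^{1+\rho}$. Extending $\Pi$ linearly, we obtain polytopes $C_i=\Pi(B_i)$ with
\begin{equation}\label{eq:Ci}
\bm0\in C_i\qquad\text{and}\qquad C_i\cap\Z^{1+\rho}=\Pi(B_i\cap\hat L_i).
\end{equation}
Let $M$ be the set of all $(\bx,y,\bz)$, with $y\in\R$ and $\bz=(\bv,\xi,\bh)\in\R^{d-4}\times\R\times\R^\rho$, that satisfy
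\begin{subequations}
\begin{align}
\bx=(\bv,\xi),\qquad y&\ge0,\\
q_{\bv}(i)&\ge0 &&\forall i\in J,\\
\dist\big((\xi,\bh),C_i\big)^2&\le q_{\bv}(i)\,y &&\forall i\in J.\label{eq:switch}
\end{align}
\end{subequations}
This set is closed. It is convex because the distance is convex, $q_{\bv}(i)$ is affine in $\bv$, and the geometric mean is concave.

We claim that its index set is
\[
I=\set{(\bv,\xi,\bh)\,:\,q_{\bv}(i)\ge0\ \ \forall i\in J,\quad (\xi,\bh)\in C_i\text{ whenever }i\in J\text{ and }q_{\bv}(i)=0}.
\]
These conditions are clearly necessary. Conversely, since $q_{\bv}$ is monic, its positive values on $J$ are bounded below by some $\delta>0$. Since $\bm0\in C_i$, the choice $y=\norm{(\xi,\bh)}_2^2/\delta$ then satisfies \eqref{eq:switch} for all $i$.

By \eqref{eq:Ci}, every integer point of $I$ has $(\bv,\xi)\in S(\cL)$. Now let $(\bv,\xi)\in S(\cL)$. If $q_{\bv}$ has no root in $J$, take $\bh=\bm0$. Otherwise $\nu(\xi)\in B_i\cap\hat L_i$ for every root $i\in J$, and we take $\bh=\pi(\nu(\xi))$. In both cases $(\bv,\xi,\bh)$ is an integer point of $I$. So $M$ induces a formulation of $S(\cL)$.

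Finally, every vector whose first four coordinates are positive is a recession direction of $I$, because moving along it strictly increases all the $q_{\bv}(i)$. The integer vectors of this kind span the whole space. The linear part of a nonconstant rational affine map therefore sends one of them to a nonzero rational vector, and a positive multiple of that vector is an integer recession direction of the image of $I$.
\end{proof}

\subsection{Formulations with $d$ integer variables yield realizations}

The converse uses only two kinds of points of $S(\cL)$.

For $i\in J$, let $F_i=\{\bv\in\Z^{d-4}:q_{\bv}(i)=0\}$, an affine lattice of rank $d-5$. Let $D_i\subseteq F_i$ consist of the $\bv$ whose padding coordinates lie in $\set{0,\dots,\ell}$ and for which
\[
q_{\bv}(i+s)=s^4+t_3s^3+(\ell^2+\ell+1+t_2)s^2+t_1s\qquad\text{for some }t_1,t_2,t_3\in\set{0,\dots,\ell}.
\]
This is a cube of side $\ell$ in $F_i$. For an integer $s\neq0$ we have $s^4+t_3s^3\ge-\ell^2s^2$ and $t_1s\ge-\ell s^2$, so $q_{\bv}(i+s)>0$. Hence $D_i\times X_i\subseteq S(\cL)$.

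For $i\ne j$, let $\bv_{ij}$ be the vector with zero padding coordinates and $q_{\bv_{ij}}(\tau)=(\tau-i)^2(\tau-j)^2$. Then $\set{\bv_{ij}}\times(X_i\cap X_j)\subseteq S(\cL)$. We put
\[
S_0(\cL)=\bigcup_{i\in J}(D_i\times X_i)\ \cup\ \bigcup_{i\ne j}\big(\set{\bv_{ij}}\times(X_i\cap X_j)\big),
\]
which is finite when $J$ is finite. The next proposition allows a change of coordinates $\varphi$, which will let us pass to subsets of $\N$.

\begin{proposition}\label{prop:lower}
Let $S\subseteq\Z^n$, and let $\varphi:S\to S(\cL)$ be a Freiman homomorphism whose image contains $S_0(\cL)$. Then $\rk(S)\ge d$, and if $\rk(S)=d$ then $\cL$ has a $3$-realization.
\end{proposition}
\begin{proof}
Suppose $\rk(S)\le d$. Appending variables fixed at zero if necessary, take a formulation of $S$ with exactly $d$ integer variables and index set $I$. For $\bz\in I\cap\Z^d$ write $\varphi(\bx(\bz))=(\bv(\bz),\xi(\bz))$. By Lemmas~\ref{lem:points} and~\ref{lem:affine},
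\begin{equation}\label{eq:piecewise}
\text{if $I$ is wide along $\Lambda$, then $(\bv,\xi)|_{I\cap\Lambda}$ extends to an affine map on $\Lambda$.}
\end{equation}
For $i\in J$ let $Z_i=\{\bz\in I\cap\Z^d:q_{\bv(\bz)}(i)=0\}$. By \eqref{eq:S} we can define
\[
\psi_i:Z_i\to F_i\times\hat L_i,\qquad\psi_i(\bz)=\big(\bv(\bz),\nu(\xi(\bz))\big).
\]
The target has rank $(d-5)+4=d-1$, and we identify it with $\Z^{d-1}$. The image of $\psi_i$ contains $D_i\times(B_i\cap\hat L_i)$, and hence a cube of side $\ell$. Moreover, $\psi_i$ is a Freiman homomorphism on any subset of $Z_i$ on which $(\bv,\xi)$ is affine.

\emph{Step 1: $I$ is wide along $\Z^d$.} For each $i\in\set{1,\dots,4c+1}$ choose a preimage under $\psi_i$ of every point of its cube. Let $Q\subseteq I$ be the convex hull of all these points, and suppose that $Q$ is not wide along $\Z^d$. By Lemma~\ref{lem:slice}(a), $Q\cap\Z^d$ is covered by at most $c$ affine lattices $\Lambda_j$ of rank at most $d-1$ along which $Q$ is wide. By \eqref{eq:piecewise}, the pair $(\bv,\xi)$ agrees on $Q\cap\Lambda_j$ with an affine map $(\bv_j,\xi_j)$ on $\Lambda_j$.

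A monic quartic has at most four roots. So for each $j$, the affine function $\bz\mapsto q_{\bv_j(\bz)}(i)$ vanishes identically on $\Lambda_j$ for at most four values of $i$. Hence for some $i\le4c+1$ it vanishes identically on none of the $\Lambda_j$. For this $i$, its zero set $\Lambda_j'\subseteq\Lambda_j$ is empty or an affine lattice of rank at most $d-2$. We have $Q\cap Z_i=\bigcup_j(Q\cap\Lambda_j')$, and $\psi_i$ is a Freiman homomorphism on each $Q\cap\Lambda_j'$. By Lemma~\ref{lem:slice}(b), $\psi_i(Q\cap Z_i)$ is covered by at most $c^2=\ell$ affine subspaces of dimension at most $d-2$. This contradicts \eqref{eq:cube}.

So $Q$, and hence $I$, is wide along $\Z^d$. In particular $I$ is full-dimensional. No variable was therefore appended, which proves $\rk(S)\ge d$.

\emph{Step 2: every $\hat L_i$ is identified with the same lattice.} By Step 1 and \eqref{eq:piecewise}, we may regard $(\bv,\xi)$ as an affine map on all of $\Z^d$. Let $V\subseteq\Z^d$ be the kernel of the linear part of $\bv$.

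Fix $i\in J$. The affine function $\bz\mapsto q_{\bv(\bz)}(i)$ is zero when $\bv(\bz)\in D_i$, and positive when $\bv(\bz)\in D_j$ with $j\ne i$. Both cases occur, so its zero set is an affine lattice $H_i$ of rank $d-1$. We have $Z_i=I\cap H_i$ and $V\subseteq H_i-H_i$.

By Proposition~\ref{prop:unimodular}, $I$ is wide along $H_i$ and $\psi_i$ extends to an affine bijection $H_i\to F_i\times\hat L_i$. The first component of this bijection agrees with $\bv$ on $I\cap H_i$, and therefore on $H_i$. Its linear part thus maps $V$ bijectively onto $\set{\bm0}\times\hat L_i$. Let $\gamma_i:\hat L_i\to V$ be the inverse isomorphism.

\emph{Step 3: the identifications are compatible.} Let $i\ne j$ and let $\bu\in\hat L_i\cap\hat L_j$ satisfy $\norm{\bu}_\infty\le N$. The points $(\bv_{ij},0)$ and $(\bv_{ij},\mu(\bu))$ belong to $S_0(\cL)$, so they are the values of $(\bv,\xi)$ at some $\bz,\bz'\in Z_i\cap Z_j$. Both $\psi_i(\bz')-\psi_i(\bz)$ and $\psi_j(\bz')-\psi_j(\bz)$ equal $(\bm0,\bu)$. Hence
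\begin{equation}\label{eq:compatible}
\gamma_i(\bu)=\bz'-\bz=\gamma_j(\bu).
\end{equation}
In particular $\bm w=\gamma_i(\beps_0)$ does not depend on $i$. Each $\gamma_i$ then induces an isomorphism $\bar\gamma_i:L_i\to V/\Z\bm w$, and so $V/\Z\bm w\cong\Z^3$.

For each $k$ choose an index $i$ with $L_i=G_k$, and define $\pi$ on $G_k$ to be $\bar\gamma_i$. This determines a homomorphism $\pi:G\to V/\Z\bm w$. For any $j\in J$, equation \eqref{eq:compatible} shows that $\pi$ and $\bar\gamma_j$ agree on the basis of $L_j$ given by Definition~\ref{def:frame}(ii). So they agree on $L_j$, and $\pi$ is a $3$-realization.
\end{proof}

\section{Undecidability}

By Propositions~\ref{prop:upper} and~\ref{prop:lower}, the set $S(\cL)$ has rank $d$ exactly when $\cL$ has a $3$-realization. We now show that the latter condition expresses arbitrary Diophantine problems, and then answer the two questions from the introduction.

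\subsection{Frame systems encode polynomial equations}

\begin{lemma}\label{lem:dioph}
Let $(f_\sigma)_{\sigma\in\Sigma}$ be a finite or countable family of polynomials with integer coefficients. There is a frame system, with $\kappa$ an absolute constant, a distinguished summand $G_0$ and distinct indices $i(\sigma)\in J$, that has the following property. For $\Sigma'\subseteq\Sigma$, let $\cL_{\Sigma'}$ be obtained by replacing $L_{i(\sigma)}$ with $G_0$ for all $\sigma\notin\Sigma'$. Then
\begin{enumerate}[label=(\alph*)]
\item $\cL_{\Sigma'}$ has a $3$-realization if and only if the $f_\sigma$ with $\sigma\in\Sigma'$ have a common integer zero;
\item $\cL_{\Sigma'}$ has a $4$-realization.
\end{enumerate}
If $\Sigma$ is finite, then the system is finite, and both it and the $4$-realization can be computed.
\end{lemma}
\begin{proof}
\emph{Unit conditions.} Consider unknown matrices $g_0,g_1,\ldots\in\SL_3(\Z)$. A \emph{unit condition} is an equation
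\begin{equation}\label{eq:unit}
\big|\blam^Tg_k^{-1}g_l\,\bu\big|=1,
\end{equation}
where $k\ne l$ and $\blam,\bu\in\Z^3$ are primitive vectors. Given a family of such conditions, take one summand $G_k$ for each unknown. Let the $L_i$ be the $G_k$ together with, for each condition, the subgroup
\begin{equation}\label{eq:L}
L=\blam^\perp\oplus\Z\bu\subseteq G_k\oplus G_l,\qquad\text{where }\blam^\perp=\set{\bm w\in\Z^3:\blam^T\bm w=0}.
\end{equation}
If the pairs $(\blam,\bu)$ come from a fixed finite list, this is a frame system with a fixed $\kappa$.

A homomorphism $\pi:G\to\Z^3$ that is bijective on each $G_k$ is a family of unimodular matrices $g_k$. It sends $L$ to $g_k(\blam^\perp+\Z g_k^{-1}g_l\bu)$, which is all of $\Z^3$ exactly when \eqref{eq:unit} holds. Replacing $g_k$ by $-g_k$ preserves \eqref{eq:unit} and changes the sign of the determinant. So $3$-realizations exist if and only if the conditions have a solution in $\SL_3(\Z)$. Multiplying all unknowns on the left by $g_0^{-1}$, we may assume that $g_0$ is the identity.

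\emph{Four subgroups.} Write
\[
[r,s,t]=\begin{pmatrix}1&r&t\\0&1&s\\0&0&1\end{pmatrix},\qquad\text{so that}\qquad[r,s,t]\,[r',s',t']=[r+r',\,s+s',\,t+t'+rs'].
\]
For $W=g_k^{-1}g_l$ consider the unit conditions
\begin{subequations}
\begin{align}
|W_{aa}|&=1&&a=1,2,3,\label{eq:diag}\\
|W_{bb}+3W_{ab}|&=1&&a\ne b,\ (a,b)\ne(1,2),\label{eq:off}\\
|(2\be_a-\be_3)^TW(\be_a+\be_3)|&=1&&a=1,2.\label{eq:sign}
\end{align}
\end{subequations}
The first two lines say that the diagonal entries are $\pm1$ and that all off-diagonal entries other than $W_{12}$ vanish. The third line then reads $|2W_{aa}-W_{33}|=1$, which says that the diagonal entries are equal. As $\det W=1$, the conditions hold exactly when $W\in U_A=\set{[t,0,0]:t\in\Z}$. Adding \eqref{eq:off} for $(a,b)=(1,2)$ forces $W$ to be the identity.

For fixed $P,P'\in\SL_3(\Z)$, a unit condition on $PWP'$ is a unit condition on $W$. We can therefore require $W$ to equal any fixed matrix of $\SL_3(\Z)$, or to lie in any fixed conjugate of $U_A$. The subgroups
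\[
U_B=\set{[0,t,0]:t\in\Z},\qquad U_C=\set{[0,0,t]:t\in\Z},\qquad U_D=\set{[t,0,-t]:t\in\Z}
\]
are such conjugates. Indeed, each has the form $\{\mathrm{Id}+t\,\bu\blam^T:t\in\Z\}$ with $\bu,\blam$ primitive and $\blam^T\bu=0$. We conjugate by a basis $\bu,\bm p_2,\bm p_3$ of determinant one in which $\bu,\bm p_3$ generate $\blam^\perp$ and $\blam^T\bm p_2=1$. We write $g\sim_Ag'$ for $g^{-1}g'\in U_A$, and likewise for $B$, $C$ and $D$.

\emph{Arithmetic.} An unknown \emph{stores} the integer $t$ if it equals $[t,0,0]$. Each of the following operations introduces new unknowns, and all its claims follow from the product rule above.
\begin{enumerate}
\item \emph{Variables and constants.} The condition $g\sim_Ag_0$ makes $g$ store an arbitrary integer. Prescribing $g_0^{-1}g$ makes $g$ store $1$ or $-1$.
\item \emph{Pairs.} Let $s$ and $t$ be stored. The conditions $g\sim_Cg_0$ and $g\sim_D[t,0,0]$ force $g=[0,0,t]$. The conditions $g'\sim_C[s,0,0]$ and $g'\sim_Ag$ then force $g'=[s,0,t]$.
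\item \emph{Sums.} The conditions $g\sim_Ag_0$ and $g\sim_D[s,0,t]$ force $g$ to store $s+t$.
\item \emph{Products.} To \emph{link} $[s,0,t]$ with $[0,r,0]$, introduce $g$ with $g\sim_B[s,0,t]$ and $g\sim_A[0,r,0]$. Such a $g$ exists if and only if $t+sr=0$. Given stored $s$ and $t$, introduce $g'\sim_Bg_0$ and link $[1,0,t]$ with it. This forces $g'=[0,-t,0]$. Then store a new variable $w$ and link $[s,0,w]$ with $g'$. This forces $w=st$.
\end{enumerate}
Using these operations, store all the variables of the polynomials, and store the value of each $f_\sigma$ in an unknown $g_{l(\sigma)}$ with $l(\sigma)\neq0$. The conditions imposed so far can be satisfied for every integer value of the variables. For each $\sigma$ add the \emph{test condition}
\[
\big|(3\be_1+\be_2)^Tg_0^{-1}g_{l(\sigma)}\be_2\big|=1.
\]
It says that $|3f_\sigma+1|=1$, that is, $f_\sigma=0$. Let $i(\sigma)$ be the index of its subgroup \eqref{eq:L}. Replacing this subgroup with $G_0$ deletes the test condition, and (a) follows.

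For (b), set all variables to zero and satisfy all conditions other than the tests. This gives a homomorphism $\pi':G\to\Z^3$ that is bijective on every $L_i$, except possibly the test subgroups. Let $\pi'':G\to\Z$ be the second coordinate on each summand $G_{l(\sigma)}$, and zero on the other summands. Put $\pi=(\pi',\pi'')$. If $\pi'$ is bijective on $L_i$, then $\pi(L_i)$ is the graph of a homomorphism $\Z^3\to\Z$, and so a direct summand of $\Z^4$. The image of a test subgroup is generated by $\blam^\perp\times\set{0}$ and a vector with last coordinate $1$. It is again a direct summand of rank three.
\end{proof}

\subsection{The rank of a finite set is not computable}

For finite sets, convex formulations are no more economical than linear ones. Let $S\subseteq\Z^n$ be finite. Given an MICP formulation of $S$ induced by $M$, choose for each $\bx\in S$ a vector $\zeta(\bx)\in\Z^d$ with $\bx\in A_{\zeta(\bx)}$. The polytope
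\begin{equation}\label{eq:Pzeta}
P_\zeta=\conv\set{(\bx,\zeta(\bx)):\bx\in S}
\end{equation}
lies in $\proj_{\bx,\bz}(M)$, so it induces an MILP formulation of $S$ with the same number of integer variables. For any given map $\zeta:S\to\Z^d$, we can decide whether $P_\zeta$ induces a formulation of $S$ by inspecting its finitely many slices at integer $\bz$. Hence the finite sets of rank at most $d$ can be listed by an algorithm. The next theorem shows that nothing better is possible.

\begin{theorem}\label{thm:finite}
Fix $d\ge8$. There is an algorithm that takes a polynomial $f$ with integer coefficients and returns a finite set $S_f\subseteq\N$, together with an MILP formulation of $S_f$ with $d+1$ integer variables, such that
\[
\rk(S_f)=\begin{cases}d&\text{if $f$ has an integer zero,}\\ d+1&\text{otherwise.}\end{cases}
\]
Consequently, it is undecidable whether a finite subset of $\N$ has an MICP formulation, or equivalently an MILP formulation, with $d$ integer variables. This problem is complete for the recursively enumerable sets.
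\end{theorem}
\begin{proof}
Let $\cL$ be the finite frame system that Lemma~\ref{lem:dioph} gives for the single equation $f=0$, padded so that $|J|>4c(d)$. Compute an integer $R$ with $S_0(\cL)\subseteq[-R,R]^{d-3}$, and put
\[
S'=S(\cL)\cap[-R,R]^{d-3},\qquad\theta(\bx)=\sum_{r=1}^{d-3}(x_r+R)(4R+1)^{r-1},\qquad S_f=\theta(S').
\]
As in \eqref{eq:digits}, the map $\theta$ is injective on $S'$, and its inverse $\varphi:S_f\to S'$ is a Freiman homomorphism. By Proposition~\ref{prop:lower} and Lemma~\ref{lem:dioph}(a), we have $\rk(S_f)\ge d$, with equality only if $f$ has an integer zero.

Conversely, adding bounds on $\bx$ and applying $\theta$ introduces no integer variables. By Proposition~\ref{prop:upper}, a $\rho$-realization of $\cL$ therefore gives a formulation of $S_f$ with $d-3+\rho$ integer variables. If $f$ has an integer zero we can take $\rho=3$. In all cases we can take $\rho=4$, with a realization that we can compute. The proof of Proposition~\ref{prop:upper} then gives the vectors $\zeta$ explicitly, and \eqref{eq:Pzeta} is the required MILP formulation.

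The last two statements follow from the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat93}, by which the existence of an integer zero of a polynomial is a complete recursively enumerable problem.
\end{proof}

\begin{corollary}
Fix $d\ge8$.
\begin{enumerate}[label=(\alph*)]
\item No algorithm lists exactly the finite subsets of $\N$ of rank greater than $d$. Thus every sound and effectively checkable system of lower-bound certificates for the rank fails on some finite set.
\item There is no computable function $\beta$ such that every $S\subseteq\set{0,\dots,R}$ of rank $d$ has a formulation with $d$ integer variables, each of absolute value at most $\beta(R)$.
\item It is undecidable whether a finite subset of $\N$ is the image of the integer points of a polytope in $\R^d$ under an affine map.
\end{enumerate}
\end{corollary}
\begin{proof}
In (a), running such an algorithm alongside one that lists the sets of rank at most $d$ would decide whether $\rk(S_f)=d$. In (b), the same could be decided by testing finitely many maps $\zeta$. For (c), every such image has rank at most $d$. Conversely, if $f$ has an integer zero, then in the $d$-variable formulation \eqref{eq:Pzeta} constructed above the output $\theta(\bv,\xi)$ is an affine function of $\bz=(\bv,\xi,\bh)$.
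\end{proof}

The failure in (b) already occurs among the sets $S_f$, whose formulations with $d+1$ integer variables do have computable ranges.

\subsection{The sets of rank at most $d$ do not form a Borel family}

We identify the subsets of $\Z^n$ with the points of the compact space $\set{0,1}^{\Z^n}$. A \emph{tree} is a set of finite integer sequences that contains the empty sequence and is closed under taking initial segments. The trees form a compact space in the same way. The trees with an infinite branch form a \emph{complete analytic} set \cite[Theorem 27.1]{Kec95}. This means that the set is analytic, and that every analytic subset of a zero-dimensional Polish space is its preimage under a continuous map. In particular it is not Borel.

\begin{theorem}\label{thm:borel}
Let $d\ge8$ and $n=d-3$. There is a continuous map $\cT\mapsto S_{\cT}$ from trees to subsets of $\Z^n$ such that
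\[
\rk(S_{\cT})=\begin{cases}d&\text{if $\cT$ has an infinite branch,}\\ d+1&\text{otherwise,}\end{cases}
\]
and in both cases the rank is attained by a rational formulation. The family of subsets of $\Z^n$ of rank at most $d$ is complete analytic, and hence not Borel.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of nonempty finite integer sequences. Take variables $t_1,t_2,\dots$ and, for each $\sigma=(\sigma_1,\dots,\sigma_k)\in\Sigma$, four further variables $s_{\sigma,1},\dots,s_{\sigma,4}$. Put
\[
f_\sigma=\sum_{j=1}^k(t_j-\sigma_j)^2-1-\sum_{j=1}^4s_{\sigma,j}^2 .
\]
By Lagrange's four-square theorem, $f_\sigma=0$ can be solved in the $s_{\sigma,j}$ exactly when $(t_1,\dots,t_k)\ne\sigma$. So the $f_\sigma$ with $\sigma\notin\cT$ have a common integer zero exactly when $\cT$ has an infinite branch.

Apply Lemma~\ref{lem:dioph} once to the whole family $(f_\sigma)_{\sigma\in\Sigma}$, and let $S_{\cT}=S(\cL_{\Sigma\setminus\cT})$. The group $G$, the indexing by $J$ and the constants of Section~\ref{sec:gluing} do not depend on $\cT$. The statements about the rank follow from Proposition~\ref{prop:upper} and from Proposition~\ref{prop:lower} with $\varphi$ the identity. By \eqref{eq:S}, whether $(\bv,\xi)\in S_{\cT}$ depends only on the $L_i$ for which $i$ is a root of $q_{\bv}$. It therefore depends only on whether at most four given sequences belong to $\cT$, so the map is continuous.

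It remains to show that the family is analytic. For fixed $p$, the closed convex sets $M\subseteq\R^{n+p+d}$ form a standard Borel space under the Effros Borel structure. In this space $\set{M:M\cap E\ne\emptyset}$ is Borel for every $\sigma$-compact set $E$ \cite[Section 12.C]{Kec95}. Now $M$ induces a formulation of $S\subseteq\Z^n$ if and only if it misses $(\R^n\setminus\Z^n)\times\R^p\times\Z^d$ and, for each $\bx\in\Z^n$, it meets $\set{\bx}\times\R^p\times\Z^d$ exactly when $\bx\in S$. This is a Borel condition on the pair $(S,M)$. Projecting onto $S$ and taking the union over $p$ gives an analytic set.
\end{proof}

Finally, the rank of a set cannot be recovered as the supremum of the ranks of its bounded parts.

\begin{corollary}
There is a set $S\subseteq\Z^5$ with a rational MICP formulation such that $\rk(S)=9$, while $\rk(S\cap P)\le8$ for every polytope $P\subseteq\R^5$.
\end{corollary}
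\begin{proof}
Take $d=8$ and $S=S_{\cT}$, where $\cT$ contains only the empty sequence. Then $\rk(S)=9$. Let $\cT_m$ be the tree of initial segments of $(m,m,m,\dots)$. It has an infinite branch, and $\cT_m\to\cT$ as $m\to\infty$. Since $P\cap\Z^5$ is finite, continuity gives $S\cap P=S_{\cT_m}\cap P$ for large $m$. Adding the constraint $\bx\in P$ to a formulation of $S_{\cT_m}$ with eight integer variables gives a formulation of $S\cap P$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AHN23} Averkov G, Hofscheier J, Nill B (2023) Generalized flatness constants, spanning lattice polytopes, and the Gromov width. Manuscripta Mathematica 170:147--165. Numbering as in arXiv:1911.03511

\bibitem{CWZ18} Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. In: Proceedings of SODA 2018. arXiv:1712.02176

\bibitem{DLS15} Duchin M, Liang H, Shapiro M (2015) Equations in nilpotent groups. Proceedings of the American Mathematical Society 143:4723--4731

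\bibitem{HWZ17} Hildebrand R, Weismantel R, Zenklusen R (2017) Extension complexity lower bounds for mixed-integer extended formulations. In: Proceedings of SODA 2017

\bibitem{Jer73} Jeroslow RG (1973) There cannot be any algorithm for integer programming with quadratic constraints. Operations Research 21:221--224

\bibitem{JL84} Jeroslow RG, Lowe JK (1984) Modelling with integer variables. Mathematical Programming Studies 22:167--184

\bibitem{Kec95} Kechris AS (1995) Classical Descriptive Set Theory. Springer

\bibitem{LVZ22} Lubin M, Vielma JP, Zadik I (2022) Mixed-integer convex representability. Mathematics of Operations Research 47:720--749

\bibitem{LZV17} Lubin M, Zadik I, Vielma JP (2017) Mixed-integer convex representability. In: IPCO 2017, Lecture Notes in Computer Science 10328, pp 392--404

\bibitem{LZV17b} Lubin M, Zadik I, Vielma JP (2017) Regularity in mixed-integer convex representability. arXiv:1706.05135v1

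\bibitem{Mal60} Mal'cev AI (1960) On a correspondence between rings and groups. Matematicheskii Sbornik 50:257--266

\bibitem{Mat93} Matiyasevich YV (1993) Hilbert's Tenth Problem. MIT Press

\bibitem{Shi16} Shitov Y (2016) How hard is the tensor rank? arXiv:1611.01559

\bibitem{TV06} Tao T, Vu VH (2006) Additive Combinatorics. Cambridge University Press

\bibitem{XWY26} Xu T, Wei L, Yu K (2026) A characterization of compact mixed-integer convex representable sets. arXiv:2612.03152

\bibitem{ZLV24} Zadik I, Lubin M, Vielma JP (2024) Shapes and recession cones in mixed-integer convex representability. Mathematical Programming 204:739--752. Numbering as in arXiv:2103.03379

\bibitem{Zie95} Ziegler GM (1995) Lectures on Polytopes. Springer

\end{thebibliography}
\end{document}
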